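# ON THE RATES OF LOCC ESTIMATION OF QUANTUM OPERATIONS: EVERY RATIONAL EXPONENT BETWEEN 1 AND 2 OCCURS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With unrestricted control, the optimal Fisher information of $n$ uses of a finite dimensional quantum operation grows like $n$ or like $n^2$. We show that this dichotomy fails for two parties restricted to local operations and classical communication (LOCC). For every rational $\alpha\in[1,2]$ we construct a finite dimensional one-parameter model, independent of $n$, whose optimal mean square error under LOCC has exact order $n^{-\alpha}$. We also determine the order of the optimal Fisher information under separable control and a joint final measurement, for regular one-parameter models in finite dimension whose true operation is separable and discards one party's input with positive probability. It is always a rational power of $n$. Finally, deciding whether LOCC attains the Heisenberg rate is NP-hard.

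## 1. INTRODUCTION

This paper asks how fast two remote parties can estimate a quantum operation which acts on both of their laboratories, when they may exchange only classical messages.

The question joins two topics which Matsumoto (2010) treats separately. For product states, he reduced LOCC estimation to independent local measurements. For operations, he showed that the Heisenberg rate $1/n^2$ is impossible in the interior of the set of operations, where the error is at least of order $1/n$. Related bounds are due to Fujiwara and Imai (2008), Ji et al. (2008), Escher et al. (2011) and Demkowicz-Dobrzański et al. (2012), and, for adaptive estimators, to Demkowicz-Dobrzański and Maccone (2014) and Kurdziałek et al. (2023). Zhou and Jiang (2021) determined the growth for one parameter in finite dimension: the optimal Fisher information has order $n$ or $n^2$, and a linear condition decides which.

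We show that neither the dichotomy nor, unless P = NP, an efficient criterion survives under LOCC. All our models are finite dimensional and have one parameter. The results are as follows.

First, suppose that the model has a differentiable dilation and a nonzero derivative, and that the true operation is separable and discards Bob's input with positive probability. We give a formula, in terms of a single use, for the order of the optimal Fisher information under adaptive separable control. The final measurement may be joint here. The order is $n^\alpha$ with $\alpha$ rational (Theorem 1).

Second, for a class of models with noise common to the two parties, an LOCC estimator attains the corresponding lowerbound to the mean square error up to a constant. It is asymptotically unbiased and needs no prior localization of the parameter (Theorem 5). Every rational $\alpha\in[1,2]$ occurs in this class, even among models whose unrestricted Fisher information has order $n^2$. One input qubit for each party already gives the rate $n^{-3/2}$ (Theorem 7).

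Third, within the same class it is NP-hard to distinguish the rate $1/n^2$ from the rate $1/n$ (Theorem 8).

Intermediate exponents are known in frequency estimation, for example from Chin et al. (2012) and Chaves et al. (2013). There the interrogation time shrinks with $n$, so the operation itself depends on $n$. Ours is fixed and memoryless. The closest work on restricted control known to us is Zhou (2024), who bounds the Fisher information of certain qubit channels without ancilla between order $n$ and order $n^{3/2}$. Sekatski et al. (2020) and Hamann et al. (2022) compare entangled and separable sensors under correlated noise as the number of sensors grows. We keep two parties and allow them arbitrarily large local memories.

The main difficulty is the lowerbound. The bounds cited above for general estimators cannot give it, since they also hold for entangled parties. We use the freedom of dilation exploited by Fujiwara and Imai (2008), but choose the dilation anew after each history of product Kraus operators. The derivative of the resulting pure state is then split into orthogonal increments along two chains of subspaces. This step was suggested by the decomposition into conditional expectations in Section 4.5 of Matsumoto (2010).

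## 2. ESTIMATION OF BIPARTITE OPERATIONS

### 2.1 NOTATION AND KNOWN FACTS

All Hilbert spaces are finite dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Inner products are linear in the second argument, and identity factors are often omitted. A dot denotes the derivative in the parameter. The relation $\asymp$ means equality up to positive constant factors. Constants may depend on the model, but not on $n$ or on the estimator.

**(F.1)** The symmetric logarithmic derivative Fisher information of a family of states is
$$J(\rho_\theta)=\sup_{X=X^\dagger}\frac{(\operatorname{tr}\dot\rho_\theta X)^2}{\operatorname{tr}\rho_\theta X^2},\qquad 0/0:=0 .$$
It is additive over tensor products, and bounds the Fisher information of every measurement (Holevo (1982)). If $\Psi_\theta$ is a differentiable purification, then $J(\rho_\theta)\le4\|\dot\Psi_\theta\|^2$, because $\operatorname{tr}\dot\rho_\theta X=2\operatorname{Re}\langle X\Psi_\theta,\dot\Psi_\theta\rangle$.

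**(F.2)** The Bures distance $d_{\rm B}(\omega,\omega')$ is the least distance between purifications of $\omega$ and $\omega'$. Given purifications $\varphi,\varphi'$ in the same space, there is a unitary $U$ on the purifying system with
$$\|\varphi-U\varphi'\|=d_{\rm B},\qquad\langle\varphi,U\varphi'\rangle=1-d_{\rm B}^2/2$$
(Uhlmann (1976)). Also $\|\omega-\omega'\|_1\le2d_{\rm B}$. The distance between the ends of a smooth curve $\omega_u$ of constant support is at most $\frac12\int J(\omega_u)^{1/2}\,\mathrm du$ (Braunstein and Caves (1994)).

**(F.3)** A function whose graph is defined by polynomial inequalities and quantifiers over real variables is semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic $f:(0,1]\to[0,\infty)$ either vanishes near $0$, or satisfies $f(\varepsilon)/\varepsilon^\beta\to c\in(0,\infty)$ as $\varepsilon\to0$ for some rational $\beta$ (see van den Dries and Miller (1996)).

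### 2.2 SEPARABLE AND LOCC ESTIMATORS

A *model* is a family $\{\Lambda_\theta\}_{\theta\in\Theta}$ of operations, that is, completely positive trace preserving maps, from $\mathcal H_a\otimes\mathcal H_b$ to $\mathcal H_a'\otimes\mathcal H_b'$. Here $\Theta$ is an open interval, and the subscripts refer to Alice and Bob. Put $d:=\dim\mathcal H_a$. An operation is *separable* if it has Kraus operators of the form $A_x\otimes B_x$. Every LOCC operation is separable.

Each party has a memory of arbitrary finite dimension, which may depend on $n$. An estimator starts from a state $\rho^n$ of the inputs and memories and uses $\Lambda_\theta$ $n$ times. Between the $\kappa$-th use and the next, it applies an operation $\Xi_\kappa$. The final state $\rho_{\theta,n}$ is measured by a POVM $M^n$, and an estimate $T_n$ is computed from the data. We assume that $T_n$ is bounded for each $n$.

The estimator is *separable* if $\rho^n$ and all $\Xi_\kappa$ are separable between Alice and Bob. No restriction is put on $M^n$. It is *LOCC* if, moreover, all $\Xi_\kappa$ and $M^n$ are LOCC. Both classes allow parallel use with locally entangled inputs, by swapping with the memories.

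Write $\mathrm{MSE}_\theta:=\mathrm E_\theta(T_n-\theta)^2$. As in Matsumoto (2010), a sequence of estimators is *asymptotically unbiased* if
$$\mathrm E_\theta T_n\to\theta,\qquad\partial_\theta\mathrm E_\theta T_n\to1\qquad(\theta\in\Theta).\tag{1}$$
The choice $X=\int(T_n-\theta)\,\mathrm dM^n$ in (F.1) gives
$$(\partial_\theta\mathrm E_\theta T_n)^2\le J(\rho_{\theta,n})\,\mathrm{MSE}_\theta .\tag{2}$$

## 3. SEPARABLE ESTIMATORS

### 3.1 REGULARITY CONDITIONS AND MAIN THEOREM

Fix $\theta_0\in\Theta$. Let $J_n$ be the supremum of $J(\rho_{\theta,n})$ at $\theta_0$ over separable estimators. Let $\mathsf R(\tau):=(\operatorname{tr}\tau)|0\rangle\langle0|$ be the operation which resets Bob's input. Our conditions are in Table 1.

| | Condition |
|---|---|
| (S.1) | $\Lambda_\theta(\rho)=\operatorname{tr}_{\mathcal H_e}V_\theta\rho V_\theta^\dagger$, where the isometry $V_\theta$ into $\mathcal H_e\otimes\mathcal H_a'\otimes\mathcal H_b'$ is differentiable at $\theta_0$. |
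| (S.2) | $\Lambda_{\theta_0}=(1-\gamma)\Lambda'+\gamma\,\Lambda''\circ(\mathbf I\otimes\mathsf R)$, where $0<\gamma\le1$ and $\Lambda',\Lambda''$ are separable operations. |
| (S.3) | $\dot\Lambda_{\theta_0}\ne0$. |

*Table 1: Conditions on models.*

For example, (S.2) holds for any separable operation preceded by arbitrarily weak depolarization of Bob's input. Nothing is assumed about separability at $\theta\neq\theta_0$.

Write $V$ and $\dot V$ for the values at $\theta_0$, and define
$$H:=iV^\dagger\dot V,\qquad\Lambda^c(Y):=\operatorname{tr}_{\mathcal H_a'\otimes\mathcal H_b'}VYV^\dagger .$$
The operator $H$ is Hermitian. For $\varepsilon\geq0$ put
$$s(\varepsilon):=\max\Big\{\operatorname{tr}H\big((\sigma_+-\sigma_-)\otimes\tau\big)\ ;\ d_{\rm B}\big(\Lambda^c(\sigma_+\otimes\tau),\Lambda^c(\sigma_-\otimes\tau)\big)\le\varepsilon\Big\},\tag{3}$$
where $\sigma_\pm$ are states on $\mathcal H_a$ and $\tau$ is a state on $\mathcal H_b$. Thus $s(\varepsilon)$ is the largest signal between two inputs of Alice which the environment can hardly distinguish, while Bob's input stays the same.

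**Theorem 1.** *Suppose (S.1–3) hold. Then there is a rational $\alpha\in[1,2]$ such that*
$$J_n\asymp n+n^2s(n^{-1/2})^2\asymp n^\alpha .$$
*We have $\alpha=2$ if and only if $s(0)>0$. The order is attained by parallel use, with an input which is a product between Alice and Bob.*

The proof occupies the next three subsections.

### 3.2 LOWERBOUND

By (2), a lowerbound to the error follows from an upperbound to $J_n$. For an operator $S$ on $\mathcal H_a\otimes\mathcal H_b$ and a state $\tau$ on $\mathcal H_b$, put $S^\tau:=\operatorname{tr}_{\mathcal H_b}S(\mathbf 1\otimes\tau)$. For Hermitian $h$ on $\mathcal H_e$, put
$$D_h:=\dot V+ihV,\qquad H_h:=iV^\dagger D_h=H-V^\dagger hV .$$
With $\omega_\tau:=\Lambda^c(\mathbf 1\otimes\tau)$, define
$$\Gamma_n(\tau):=\min_h\big\{n\operatorname{tr}\omega_\tau h^2+n^2\|H_h^\tau\|_2^2\big\},\qquad\Gamma_n:=\sup_\tau\Gamma_n(\tau).\tag{4}$$
The minimum exists, since the expression is a nonnegative quadratic polynomial in $h$. Taking $h=0$ shows that $\Gamma_n$ is finite.

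**Lemma 2.** *Under (S.1–2), $J_n\le C(n+\Gamma_n)$, where $C$ depends only on $d$, $\gamma$ and $\|\dot V\|$.*

**Proof.** Fix a separable estimator and put $\Delta:=2d\|\dot V\|^2+2\Gamma_n/n$.

*Step 1: a purification.* We construct a purification of $\rho_{\theta,n}$ inductively. At $\theta_0$, each stage of it has the form
$$\sum_w|w\rangle\otimes a_w\otimes b_w,\qquad\|b_w\|=1,\quad\sum_w\|a_w\|^2=1 .\tag{5}$$
The *histories* $w$ label an orthonormal basis of the environment. The vectors $a_w$ and $b_w$ belong to the whole systems of Alice and Bob, including their memories.

The separable state $\rho^n$ has such a purification. The form is preserved by an isometry $\sum_x|x\rangle\otimes A_x\otimes B_x$, even if the isometry depends on $w$. Indeed, take $b_{wx}:=B_xb_w/\|B_xb_w\|$, or any unit vector if $B_xb_w=0$. We dilate each $\Xi_\kappa$ in this way.

Now suppose (5) describes the stage just before a use of $\Lambda_\theta$. Let $\tau_w$ be the reduced state of $b_w$ on $\mathcal H_b$, and let $h_w$ attain $\Gamma_n(\tau_w)$. Then
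$$\operatorname{tr}(\mathbf 1\otimes\tau_w)D_{h_w}^\dagger D_{h_w}\le\Delta,\qquad\|H_{h_w}^{\tau_w}\|\le\sqrt{\Gamma_n}/n .\tag{6}$$
Fix a Hilbert–Schmidt orthonormal basis $F_1,\dots,F_{d^2}$ of Hermitian operators on $\mathcal H_a$, and expand
$$H_{h_w}=H_{h_w}^{\tau_w}\otimes\mathbf 1+\sum_jF_j\otimes O_{wj}.$$
The $O_{wj}$ are the coefficients of $H_{h_w}$, centered in the state $\tau_w$. Since $H_h^2=D_h^\dagger VV^\dagger D_h\le D_h^\dagger D_h$, they satisfy
$$\operatorname{tr}\tau_wO_{wj}=0,\qquad\sum_j\operatorname{tr}\tau_wO_{wj}^2\le\operatorname{tr}(\mathbf 1\otimes\tau_w)H_{h_w}^2\le\Delta .\tag{7}$$

Let $\{\phi_{wjl}\}_l$ be an orthonormal eigenbasis of $O_{wj}$, with eigenvalues $\lambda_{wjl}$. Let $A_\nu''\otimes B_\nu''$ be Kraus operators of $\Lambda''$. We list product Kraus operators $K_{w,x}$ of $\Lambda_{\theta_0}$ by taking those of $(1-\gamma)\Lambda'$ together with
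$$K_{w,\nu jl}:=\frac{\sqrt\gamma}{d}\,A_\nu''\otimes B_\nu''|0\rangle\langle\phi_{wjl}| .$$
In words, the environment measures a randomly chosen $O_{wj}$ on the discarded input. We have
$$\sum_\nu K_{w,\nu jl}^\dagger K_{w,\nu jl}=\frac{\gamma}{d^2}\,\mathbf 1\otimes|\phi_{wjl}\rangle\langle\phi_{wjl}| .\tag{8}$$

Pad the lists with zeros to a common length $L\ge\dim\mathcal H_e$. By the uniqueness of dilations, there are isometries $I_w:\mathcal H_e\to\mathbb C^L$ with $I_wV=\sum_x|x\rangle\otimes K_{w,x}$. We dilate this use of $\Lambda_\theta$ by
$$\sum_w|w\rangle\langle w|\otimes I_w\,e^{i(\theta-\theta_0)h_w}V_\theta .$$
For every $\theta$, this differs from $V_\theta$ only by an isometry on the environment. At $\theta_0$ it preserves the form (5). After $n$ uses we obtain a purification $\Psi_\theta$ of $\rho_{\theta,n}$, differentiable at $\theta_0$.

*Step 2: two chains of subspaces.* From now on $\theta=\theta_0$. Let $W_\kappa$ be the isometry leading from just before the $\kappa$-th use to the end, and $W_\kappa'$ the one leading from just after it. Denote their ranges by $\mathcal R_\kappa$ and $\mathcal R_\kappa'$, and put $\Pi_\kappa:=W_\kappa W_\kappa^\dagger$. In expressions with index $\kappa$, the letter $w$ runs over the histories just before the $\kappa$-th use. Define
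$$\mathcal N_\kappa:=W_\kappa\operatorname{span}\{|w\rangle\otimes a\otimes b_w\},\qquad\mathcal N_\kappa':=W_\kappa'\operatorname{span}\{|wx\rangle\otimes a\otimes b_{wx}\},$$
where $a$ runs over all vectors of Alice's system. Since all the Kraus operators are products,
$$\mathcal R_\kappa\subset\mathcal R_\kappa'\subset\mathcal R_{\kappa+1},\qquad\mathcal N_\kappa\subset\mathcal N_\kappa'\subset\mathcal N_{\kappa+1}.$$
Hence the spaces $\mathcal R_\kappa'\ominus\mathcal R_\kappa$ are mutually orthogonal, and so are the spaces $\mathcal N_\kappa'\ominus\mathcal N_\kappa$.

*Step 3: the derivative.* The Leibniz rule gives $\dot\Psi=\sum_\kappa\xi_\kappa$, where
$$\xi_\kappa:=W_\kappa'\sum_w|w\rangle\otimes I_wD_{h_w}(a_w\otimes b_w).$$
The reduced operator of $a_w$ on $\mathcal H_a$ is at most $\|a_w\|^2\mathbf 1$, so (6) gives $\|\xi_\kappa\|^2\le\Delta$. As $(\mathbf 1-\Pi_\kappa)\xi_\kappa\in\mathcal R_\kappa'\ominus\mathcal R_\kappa$,
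$$\Big\|\sum_\kappa(\mathbf 1-\Pi_\kappa)\xi_\kappa\Big\|\le\sqrt{n\Delta}.\tag{9}$$
The remaining part is $\Pi_\kappa\xi_\kappa=-i(f_\kappa+v_\kappa)$, where
$$f_\kappa:=W_\kappa\sum_w|w\rangle\otimes H_{h_w}^{\tau_w}a_w\otimes b_w,\qquad v_\kappa:=W_\kappa\sum_{w,j}|w\rangle\otimes F_ja_w\otimes O_{wj}b_w .$$
By (6), $\sum_\kappa\|f_\kappa\|\le\sqrt{\Gamma_n}$.

To bound $\sum_\kappa v_\kappa$, introduce
$$u_\kappa:=\frac{d^2}{\gamma}\,W_\kappa'\sum_{w,\nu,j,l}\lambda_{wjl}\,|w,\nu jl\rangle\otimes K_{w,\nu jl}(F_ja_w\otimes b_w).$$
By (7), (8) and $\|F_j\|\le1$,
$$\Pi_\kappa u_\kappa=v_\kappa,\qquad\|u_\kappa\|^2=\frac{d^2}{\gamma}\sum_{w,j}\|F_ja_w\|^2\operatorname{tr}\tau_wO_{wj}^2\le\frac{d^2\Delta}{\gamma}.$$
In $u_\kappa$, Bob's vector is acted on only by his Kraus operator, so $u_\kappa\in\mathcal N_\kappa'$. The first identity in (7) gives $v_\kappa\perp\mathcal N_\kappa$. Since $\mathcal N_\kappa\subset\mathcal R_\kappa$, also $u_\kappa\perp\mathcal N_\kappa$. Therefore
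$$u_\kappa\in\mathcal N_\kappa'\ominus\mathcal N_\kappa,\qquad u_\kappa-v_\kappa=(\mathbf 1-\Pi_\kappa)u_\kappa\in\mathcal R_\kappa'\ominus\mathcal R_\kappa .$$
Both families are orthogonal, which gives $\|\sum_\kappa v_\kappa\|\le2d\sqrt{n\Delta/\gamma}$. Together with (9),
$$\|\dot\Psi\|\le\big(1+2d/\sqrt\gamma\big)\sqrt{n\Delta}+\sqrt{\Gamma_n}.$$
The lemma follows from (F.1). ∎

**Lemma 3.** *Under (S.1), $\sqrt{\Gamma_n}\le d\,n\,s(n^{-1/2})+\|H\|\sqrt{dn}$.*

**Proof.** Fix $\tau$ with $\Gamma:=\Gamma_n(\tau)>0$. Let $h$ be a minimizer in (4), and write $R:=H_h^\tau$ and $\omega:=\omega_\tau$. Note that $\operatorname{tr}\omega=d$. Stationarity means
$$n\operatorname{tr}\Lambda^c(R\otimes\tau)X=\operatorname{Re}\operatorname{tr}\omega hX\qquad\text{for all Hermitian }X.\tag{10}$$
Taking $X=h$ gives $\Gamma=n^2\operatorname{tr}RH^\tau$. Taking $X=\mathbf 1$ gives $n\operatorname{tr}R=\operatorname{tr}\omega h$. Put
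$$c:=\frac{\operatorname{tr}\omega h}{d},\qquad\delta:=\frac{nR-c\mathbf 1}{\sqrt\Gamma},\qquad\ell:=\frac{h-c\mathbf 1}{\sqrt\Gamma}.$$
Then $\operatorname{tr}\delta=0$. Each of the two terms in (4) is at most $\Gamma$, and centering does not increase them. Hence $\|\delta\|_2\le1$ and $\operatorname{tr}\omega\ell^2\le1/n$. The Schwarz inequality gives $c^2\le\Gamma/(dn)$, so
$$\operatorname{tr}H(\delta\otimes\tau)\ge\sqrt\Gamma/n-\|H\|\sqrt{d/n}.\tag{11}$$

For $|u|\le1/2$, consider the states $\sigma_u:=(\mathbf 1+u\delta)/d$ and $\omega_u:=\Lambda^c(\sigma_u\otimes\tau)$. We have $\omega/(2d)\le\omega_u\le3\omega/(2d)$, so the support is constant. By (10),
$$(\operatorname{tr}X\,\partial_u\omega_u)^2=d^{-2}(\operatorname{Re}\operatorname{tr}\omega\ell X)^2\le\frac{\operatorname{tr}\omega X^2}{d^2n}\le\frac{2}{dn}\operatorname{tr}\omega_uX^2 .$$
Thus $J(\omega_u)\le2/(dn)$, and (F.2) gives $d_{\rm B}(\omega_{1/2},\omega_{-1/2})\le n^{-1/2}$. Therefore $s(n^{-1/2})\ge d^{-1}\operatorname{tr}H(\delta\otimes\tau)$. Combine this with (11) and take the supremum over $\tau$. ∎

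### 3.3 ACHIEVABILITY

We use a GHZ state over two flagged code words, as in Zhou and Jiang (2021). Here the code words differ only on Alice's side.

**Lemma 4.** *Under (S.1) and (S.3), there is $c>0$ such that*
$$J_n\ge cn,\qquad\sqrt{J_n}\ge\tfrac12\,n\,s(n^{-1/2})-\|\dot V\|\sqrt n .$$
*Each bound is obtained by parallel use, with an input which is a product between Alice and Bob.*

**Proof.** Product states span all operators, so some product state is not annihilated by $\dot\Lambda_{\theta_0}$. Its output has positive Fisher information, and additivity gives the first bound.

For the second, let $\sigma_\pm,\tau$ attain $s:=s(n^{-1/2})$. Purify them locally by $a_\pm$ and $b$, and put $\psi_\pm:=a_\pm\otimes b$. By (F.2), there is a unitary $U$ on the outputs and the purifying systems such that $\|V\psi_+-UV\psi_-\|\le n^{-1/2}$, and such that
$$\zeta(\theta):=\langle V_\theta\psi_+,UV_\theta\psi_-\rangle$$
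is real at $\theta_0$, with $\zeta(\theta_0)\ge1-1/(2n)$. Its derivative is
$$\dot\zeta=\langle\dot V\psi_+,UV\psi_-\rangle+\langle U^\dagger V\psi_+,\dot V\psi_-\rangle .$$
Replacing $UV\psi_-$ by $V\psi_+$, and $U^\dagger V\psi_+$ by $V\psi_-$, turns the right side into $is$. Hence $|\dot\zeta-is|\le2\|\dot V\|n^{-1/2}$.

Let Alice hold orthonormal flags $|\pm\rangle$, and take the input
$$2^{-1/2}\big(|+\rangle\otimes a_+^{\otimes n}+|-\rangle\otimes a_-^{\otimes n}\big)\otimes b^{\otimes n}.$$
The observable $X:=-i|+\rangle\langle-|\otimes U^{\otimes n}+i|-\rangle\langle+|\otimes(U^\dagger)^{\otimes n}$ satisfies $X^2=\mathbf 1$, and its mean on the output is $\operatorname{Im}\zeta(\theta)^n$. Since $\zeta(\theta_0)^{n-1}\ge1/2$, (F.1) gives $\sqrt{J_n}\ge\frac n2|\operatorname{Im}\dot\zeta|$. ∎

### 3.4 PROOF OF THEOREM 1

Lemmas 2–4 give $J_n\asymp n+n^2s(n^{-1/2})^2$ and the assertion on parallel use.

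By (F.2), the constraint in (3) can be written with polynomial inequalities and quantifiers over purifications. So $s$ is semialgebraic. If it vanishes near $0$, take $\alpha=1$. Otherwise (F.3) gives $s(\varepsilon)\asymp\varepsilon^\beta$ near $0$, with $\beta$ rational, and $\beta\ge0$ because $s$ is bounded. Then $\alpha=\max\{1,2-\beta\}$.

By compactness, $s(\varepsilon)\to s(0)$ as $\varepsilon\to0$. Hence $\alpha=2$ exactly when $s(0)>0$. ∎

### 3.5 ON THE SCOPE OF THEOREM 1

The condition $\gamma>0$ cannot simply be dropped from the formula. A unitary rotation of Bob's input alone has $s=0$, but its Fisher information has order $n^2$. We do not know whether the exponent is rational for all separable operations.

Also, Theorem 1 concerns Fisher information at one point, with a joint final measurement. We prove attainment of the corresponding mean square error by LOCC only for the models of the next section.

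## 4. LOCC ESTIMATION UNDER COMMON NOISE

### 4.1 DEFINITIONS AND MAIN THEOREM

We label the basis of a qubit by $c=\pm1$, with $Z|c\rangle=c|c\rangle$. For Hermitian $P$ with $\|P\|\le1$, the isometry
$$S_P:=\sum_{c=\pm1}|c\rangle\otimes\sqrt{(\mathbf 1+cP)/2}$$
attaches a qubit, called the *pointer*. With $Z$ acting on the pointer, $S_P^\dagger ZS_P=P$.

Take Hermitian operators $P_0,\dots,P_r$ on $\mathcal H_a$ and $Q_0,\dots,Q_r$ on $\mathcal H_b$, all of norm at most 1. Suppose that every $P_j$ is traceless, and that $P_0\ne0$ and $Q_0\ne0$. Put $\gamma:=1/(r+2)$ and $\Theta:=(-1,1)$.

The associated *common noise model* draws a uniform label $j\in\{0,\dots,r+1\}$ and an independent uniform bit $x$. Both parties receive $j$, and neither receives $x$. The inputs are treated as in Table 2.

| Label | Action of $\Lambda_\theta$, with each $Z$ acting on a pointer |
|---|---|
| $j=0$ | Apply $e^{-i\theta Z\otimes Z/2}\,(S_{P_0}\otimes Z^xS_{Q_0})$. |
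| $1\le j\le r$ | Apply $Z^xS_{P_j}\otimes Z^xS_{Q_j}$. |
| $j=r+1$ | Return Alice's input, reset Bob's input, and attach pointers in a fixed pure product state. |

*Table 2: The common noise model.*

For $j=0$, averaging over $x$ dephases Bob's pointer. This branch is therefore the same as measuring his pointer, with result $y$, and rotating Alice's pointer by $e^{-i\theta yZ/2}$. So $\Lambda_\theta$ is itself LOCC, and (S.1–2) hold at every $\theta$.

Define
$$m(\varepsilon):=\max\big\{\,|\operatorname{tr}\delta P_0\cdot\operatorname{tr}\tau Q_0|\ ;\ |\operatorname{tr}\delta P_j\cdot\operatorname{tr}\tau Q_j|\le\varepsilon,\ \ 1\le j\le r\big\}.\tag{12}$$
Here $\delta$ is a traceless Hermitian operator on $\mathcal H_a$ with $\|\delta\|_1\le1$, and $\tau$ is a state on $\mathcal H_b$.

Rescaling $\delta$ shows that $m(\varepsilon)\ge\varepsilon\,m(1)>0$ for $0<\varepsilon\le1$. Also $m\le1$. By (F.3), $m(\varepsilon)\asymp\varepsilon^\beta$ on $(0,1]$ for a rational $\beta\in[0,1]$. We call $\alpha:=2-\beta$ the *exponent* of the model.

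**Theorem 5.** *For a common noise model with exponent $\alpha$, there is a constant $C$ with the following properties.*

*(i) Every separable estimator satisfies $J(\rho_{\theta,n})\le Cn^\alpha$ for all $\theta$. For every sequence of separable estimators and every nonempty open interval $I\subset\Theta$,*
$$\liminf_{n\to\infty}\ n^\alpha\sup_{\theta\in I}\mathrm{MSE}_\theta\ge1/C .$$
*If the sequence satisfies (1), then $\liminf_n n^\alpha\,\mathrm{MSE}_\theta\ge1/C$ at every $\theta$.*

*(ii) There is a sequence of LOCC estimators satisfying (1) and $\sup_{\theta\in\Theta}\mathrm{MSE}_\theta\le Cn^{-\alpha}$.*

### 4.2 LOWERBOUND

Take the dilation whose environment holds $j$, $x$ and the discarded input. It depends on $\theta$ only through a one-parameter unitary group on the outputs. Hence $\Lambda^c$, $\|\dot V\|$ and
$$H=\tfrac\gamma2\,P_0\otimes Q_0$$
do not depend on $\theta$. For $1\le j\le r$, the operator $h_j:=|j,0\rangle\langle j,1|+|j,1\rangle\langle j,0|$ on the environment has norm 1, and
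$$V^\dagger h_jV=\gamma\,P_j\otimes Q_j .$$

Let $\sigma_\pm,\tau$ satisfy the constraint in (3), and put $\delta:=\frac\gamma2(\sigma_+-\sigma_-)$. Then $\|\delta\|_1\le1$, and (F.2) gives
$$|\operatorname{tr}\delta P_j\cdot\operatorname{tr}\tau Q_j|=\tfrac12\big|\operatorname{tr}h_j\Lambda^c\big((\sigma_+-\sigma_-)\otimes\tau\big)\big|\le\varepsilon .$$
The objective in (3) equals $\operatorname{tr}\delta P_0\cdot\operatorname{tr}\tau Q_0$. Thus $s(\varepsilon)\le m(\varepsilon)$. Lemmas 2 and 3 now give $J(\rho_{\theta,n})\le Cn^\alpha$, uniformly in $\theta$.

The pointwise bound follows from (1) and (2). For the bound over $I$, choose a smooth prior density, compactly supported in $I$, with finite Fisher information $J_0$. By the van Trees inequality (Gill and Levit (1995)), the average of $\mathrm{MSE}_\theta$ under this prior is at least $(Cn^\alpha+J_0)^{-1}$. This proves (i).

### 4.3 ACHIEVABILITY

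Alice accumulates a phase in a memory qubit, and Bob helps her to identify the noise bit.

**Lemma 6.** *Let $0<\varepsilon\le1$. By one use of $\Lambda_\theta$ and LOCC, the parties can apply the random unitary $Z^fe^{-i\theta gZ/2}$ to a qubit in Alice's memory, where $f\in\{0,1\}$ and $g\in\{0,\pm1\}$. Alice learns $g$. The law of $(f,g)$ depends neither on $\theta$ nor on the state of the memory. Moreover, $f=0$ whenever $g\ne0$, and*
$$\mathrm E\,g=\frac{\gamma\,m(\varepsilon)}{d},\qquad\Pr\{g\ne0\}=\gamma,\qquad\Pr\{f=1\}\le\frac{\varepsilon^2}{2}.$$

**Proof.** Let $\delta,\tau$ attain (12). Put $z_j:=\operatorname{tr}\delta P_j/d$ and $l_j:=\operatorname{tr}\tau Q_j$, and choose the sign of $\delta$ so that $z_0l_0=m(\varepsilon)/d$. For $t=\pm1$, let $a_t$ purify $(\mathbf 1+t\delta)/d$. Let $b$ purify $\tau$.

Alice encodes her qubit by $|t\rangle\mapsto|t\rangle\otimes a_t$, Bob prepares $b$, and they use $\Lambda_\theta$. If $j=r+1$, Alice undoes the encoding, and $f=g=0$.

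Suppose $j\le r$. As $P_j$ is traceless, the pointer of $S_{P_j}a_t$ has mean $tz_j$. Hence there are unit vectors $\phi_{j,t,c}$ with
$$S_{P_j}a_t=\sum_{c=\pm1}\sqrt{\frac{1+cz_j}{2}}\;|tc\rangle\otimes\phi_{j,t,c},$$
where $tc$ is the product of the two signs. The four vectors $|t\rangle\otimes|tc\rangle\otimes\phi_{j,t,c}$ are orthonormal eigenvectors of the pointer's $Z$. Alice maps them coherently to $|t\rangle\otimes|c\rangle$. This turns the pointer's $Z$ into $Z\otimes Z$. Apart from the noise and the rotation, it restores her memory qubit and leaves a second qubit in the state
$$\chi_j:=\sum_c\sqrt{(1+cz_j)/2}\;|c\rangle .$$

If $j=0$, Alice measures $Z$ on the second qubit, and Bob measures $Z$ on his pointer. The results $c$ and $y$ are independent, with means $z_0$ and $l_0$. The memory qubit undergoes $e^{-i\theta cyZ/2}$. Bob reports $y$, and we put $g:=cy$ and $f:=0$.

If $1\le j\le r$, the memory qubit undergoes $Z^x$, and the other systems are in the pure state
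$$Z^x\chi_j\otimes Z^xS_{Q_j}b .$$
The two possible states have inner product $z_jl_j$, of modulus at most $\varepsilon$. By Virmani et al. (2001), two pure states of a multipartite system can be discriminated by LOCC with the globally optimal error probability. Here it is
$$\tfrac12\Big(1-\sqrt{1-z_j^2l_j^2}\Big)\le\varepsilon^2/2 .$$
Alice applies $Z^{\hat x}$, where $\hat x$ is the guess. We put $f:=x+\hat x \pmod 2$ and $g:=0$. ∎

We now prove (ii). We first construct an estimate $\hat\theta$ on the circle $\mathbb R/2\pi\mathbb Z$ such that
$$\eta:=\hat\theta-\theta\ \text{ has a law independent of }\theta,\qquad\mathrm E|\eta|^2=O(n^{-\alpha}),\tag{13}$$
where $|\cdot|$ is the distance to $0$ on the circle. It suffices to treat large $n$.

Put $\psi_\varphi:=e^{-i\varphi Z/2}(|1\rangle+|{-1}\rangle)/\sqrt2$. Every memory qubit starts in $\psi_0$. At the end, Alice measures it by the POVM $|\psi_\varphi\rangle\langle\psi_\varphi|\,\mathrm d\varphi/\pi$. On the state $\psi_\vartheta$, flipped by $Z$ with probability $p$, the result has density
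$$\frac{1+(1-2p)\cos(\varphi-\vartheta)}{2\pi},\qquad\text{so that}\quad\mathrm E\,e^{i(\varphi-\vartheta)}=\frac{1-2p}{2}.\tag{14}$$

*The case $\alpha=1$.* Apply Lemma 6 with $\varepsilon=1$ once to each of $n$ qubits. From each, form $Y:=g^2e^{ig\varphi}$. The variables $e^{-i\theta}Y$ are independent, with a common law which does not depend on $\theta$. They have modulus at most 1 and mean $\gamma/2$. Let $\hat\theta$ be the argument of $\sum Y$, or a uniform angle if the sum is zero. Apply $|\arg z|\le\pi|z-1|$ to $z=2e^{-i\theta}\sum Y/(\gamma n)$. This gives $\mathrm E|\eta|^2\le4\pi^2/(\gamma^2n)$, and (13) holds.

*The case $\alpha>1$.* Take $\varepsilon=n^{-1/2}$, so that $\mu:=\mathrm E\,g\asymp n^{\alpha/2-1}$. We use the multiscale phase estimation of Higgins et al. (2009) and Kimmel et al. (2015), and include its analysis. Let $k_0$ be the largest integer with $2400\cdot2^{k_0}\le n\mu$. Then $2^{k_0}\asymp n^{\alpha/2}$.

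For each level $k=0,\dots,k_0$, Alice takes $N_k:=300(k_0-k+1)$ qubits. She treats the qubits one after another, applying Lemma 6 to a qubit of level $k$ until the sum of its $g$'s equals $2^k$. The target is hit exactly, because the steps are $0$ or $\pm1$. The targets satisfy
$$\sum_kN_k2^k\le1200\cdot2^{k_0}\le n\mu/2 .\tag{15}$$

First allow an unlimited number of uses. By Wald's identity, a qubit of level $k$ needs $2^k/\mu\le n/2$ uses on average, and suffers at most $\frac n2\cdot\frac1{2n}=\frac14$ flips on average. The measurement results are thus independent and obey (14), with $\vartheta=2^k\theta$ and $p\le1/4$.

Let $\varphi_k$ be the argument of the sum of $e^{i\varphi}$ over level $k$. Call the level *good* if $|\varphi_k-2^k\theta|<\pi/3$. It is good whenever the real and imaginary parts of the average of $e^{i(\varphi-2^k\theta)}$ are within $1/8$ of their means. By Hoeffding's inequality, it is bad with probability at most
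$$4e^{-N_k/128}\le4\cdot8^{-(k_0-k)}.$$

Put $\hat\theta_0:=\varphi_0$. For $k\geq1$, let $\hat\theta_k$ be the solution of $2^k\hat\theta_k=\varphi_k$ on the circle which is nearest to $\hat\theta_{k-1}$. Ties have probability zero. Always $|\hat\theta_k-\hat\theta_{k-1}|\le2^{-k}\pi$.

If the levels up to $k$ are good, then $|\hat\theta_k-\theta|<2^{-k}\pi/3$. Indeed, one solution is that close to $\theta$. By induction it is at distance less than $2^{-k}\pi$ from $\hat\theta_{k-1}$, so it is the nearest one. Consequently, if $k$ is the first bad level, then $|\hat\theta_{k_0}-\theta|\le3\pi2^{-k}$. Hence
$$\mathrm E|\hat\theta_{k_0}-\theta|^2\le\frac{\pi^2}{9}4^{-k_0}+36\pi^2\sum_{k=0}^{k_0}4^{-k}8^{-(k_0-k)}=O(4^{-k_0})=O(n^{-\alpha}).$$

The actual estimator stops after $n$ uses. It returns $\hat\theta:=\hat\theta_{k_0}$ if all targets have been reached, and a uniform angle otherwise. Any uses left over are discarded. By (15), failure implies that the first $n$ values of $g$ sum to less than $n\mu/2$. By Hoeffding's inequality, this has probability at most $e^{-n\mu^2/8}$, which is $o(n^{-2})$ since $n\mu^2\asymp n^{\alpha-1}$.

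Given all the pairs $(f,g)$, the law of the differences $\varphi-2^k\theta$ does not depend on $\theta$. Adding $2^ku$ to every result of level $k$, for all $k$, adds $u$ to $\hat\theta_{k_0}$. Thus (13) holds in this case too.

*The real-valued estimate.* Choose a smooth $2\pi$-periodic function $G$ with $G(\theta)=\theta$ on $[-1,1]$, and put $T_n:=G(\hat\theta)$. Then $|T_n-\theta|\le|\eta|\sup|G'|$. This gives the bound on the error, and $\mathrm E_\theta T_n\to\theta$. By (13),
$$\partial_\theta\mathrm E_\theta T_n=\mathrm E\,G'(\theta+\eta)\to1 .$$
Theorem 5 is proved. ∎

## 5. MODELS WITH A PRESCRIBED EXPONENT

For comparison we recall Theorem 1 of Zhou and Jiang (2021). Without restriction on the estimator, the optimal Fisher information of a finite dimensional model with a differentiable dilation has order $n^2$ if
$$H\notin\{V^\dagger hV\ ;\ h=h^\dagger\},\tag{16}$$
and is $O(n)$ otherwise.

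In a common noise model, Kraus operators with different labels have orthogonal ranges. The space in (16) is therefore spanned by the $P_j\otimes Q_j$ with $1\le j\le r$, and the $\mathbf 1\otimes O$ with $O$ Hermitian. If Alice's input is a qubit and all $P_j=Z$, then (16) says that $Q_0\notin\operatorname{span}\{Q_1,\dots,Q_r\}$.

In (12), on the other hand, $\tau$ has to be positive. Approximate solutions of linear matrix inequalities can obey fractional power laws, as in the examples of Sturm (2000). Our construction uses this effect.

**Theorem 7.** *Let $\alpha=2-p/(2q)$, where $q\ge1$ and $0\le p\le2q$ are integers. There is a common noise model with exponent $\alpha$, with $\dim\mathcal H_a=2$ and $\dim\mathcal H_b\le q+1$, which satisfies (16). Thus its optimal mean square error under LOCC has order $n^{-\alpha}$ in the sense of Theorem 5, while its unrestricted Fisher information has order $n^2$.*

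**Proof.** Take all $P_j=Z$. If $p=2q$, let Bob's input be a qubit, and take $r=1$, $Q_0=Z$ and $Q_1=\mathbf 1$. Then $m(\varepsilon)=\varepsilon$ for $\varepsilon\le1$, and (16) holds.

Suppose $\beta:=p/(2q)<1$. Let $e_0,\dots,e_q$ be an orthonormal basis of $\mathcal H_b$, and put $E_{k,l}:=\frac12(|e_k\rangle\langle e_l|+|e_l\rangle\langle e_k|)$. Fix $k,l\in\{0,\dots,q\}$ with $k+l=p$. Take $r=q$ and
$$Q_0:=E_{k,l},\qquad Q_j:=E_{j,j}-E_{j-1,j+1}\quad(1\le j<q),\qquad Q_q:=E_{q,q}.$$
These have norm at most 1. We show that $m(\varepsilon)\asymp\varepsilon^\beta$ on $(0,1]$.

For the bound from below, take $\delta=Z/2$, and let $\tau$ be the pure state with vector proportional to $\sum_ju^je_j$, where $u:=\varepsilon^{1/(2q)}$. Then $\operatorname{tr}\tau Q_j=0$ for $1\le j<q$, and $0\le\operatorname{tr}\tau Q_q\le\varepsilon$. Also $\operatorname{tr}\tau Q_0\ge u^p/(q+1)$. Hence $m(\varepsilon)\ge\varepsilon^\beta/(q+1)$.

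For the bound from above, suppose $|\operatorname{tr}\tau Q_j|\le\eta$ for $1\le j\le q$, where $0<\eta\le1$. Positivity of $\tau$ gives
$$\tau_{0,0}\le1,\qquad\tau_{q,q}\le\eta,\qquad\tau_{j,j}\le\sqrt{\tau_{j-1,j-1}\,\tau_{j+1,j+1}}+\eta\quad(1\le j<q).$$
Put $c_j:=1+j(q-j)$, so that $\sqrt{c_{j-1}c_{j+1}}\le\frac12(c_{j-1}+c_{j+1})=c_j-1$. Let
$$A:=\max_{0\le j\le q}\frac{\tau_{j,j}}{c_j\,\eta^{j/q}}.$$
If the maximum is attained at $j=0$ or $j=q$, then $A\le1$. If it is attained at another $j$, then
$$Ac_j\eta^{j/q}\le A(c_j-1)\eta^{j/q}+\eta,$$
and again $A\le\eta^{1-j/q}\le1$. Therefore
$$|\operatorname{tr}\tau Q_0|\le\sqrt{\tau_{k,k}\,\tau_{l,l}}\le(1+q^2)\,\eta^\beta .\tag{17}$$
This bound is trivial for $\eta>1$.

Now let $\delta,\tau$ be admissible in (12), with $z:=|\operatorname{tr}\delta Z|\in(0,1]$. By (17) with $\eta=\varepsilon/z$, the objective is at most $(1+q^2)z^{1-\beta}\varepsilon^\beta\le(1+q^2)\varepsilon^\beta$. So the exponent is $2-\beta$.

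Finally, if $Q_0$ were a linear combination of $Q_1,\dots,Q_q$, then (12) would give $m(\varepsilon)=O(\varepsilon)$, contrary to $\beta<1$. Hence (16) holds. ∎

The case $p=q=1$ shows the mechanism. Bob sends $\sqrt{1-\varepsilon}\,e_0+\sqrt\varepsilon\,e_1$. Alice's phase then advances at a mean speed of order $\sqrt\varepsilon$, and each use causes an error with probability of order $\varepsilon^2$. Coherence over $n$ uses allows $\varepsilon\asymp n^{-1/2}$, which multiplies the phase by a factor of order $n^{3/4}$. The mean square error has order $n^{-3/2}$, and by Theorem 5 no separable estimator improves this order.

## 6. DECIDING THE HEISENBERG RATE

Condition (16) is checked by solving linear equations. The corresponding question for LOCC is hard.

**Theorem 8.** *Given the matrices $P_j,Q_j$ of a common noise model, it is NP-hard to decide whether its exponent is 2. This remains so if the matrices are diagonal with entries in $\{0,\pm1\}$, and the exponent is promised to be 1 or 2.*

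**Proof.** We reduce from set splitting. Given a family of sets, each with at most three elements, the problem is to color the elements red or blue so that every set contains both colors. It is NP-complete (Garey and Johnson (1979), problem SP4).

Consider real vectors $\mathbf x,\mathbf y$, whose coordinates are indexed by $0$ and by the pairs $(A,v)$, with $A$ in the family and $v\in A$. To a linear form with coefficient vector $\mathbf u$, assign the traceless matrix $\operatorname{diag}(\mathbf u)\otimes Z$. The trace of its product with $\delta$ is $\mathbf u\cdot\mathbf x$, where $x_k:=\operatorname{tr}\delta\,(|k\rangle\langle k|\otimes Z)$. Define $\mathbf y$ from $\tau$ in the same way. Every pair $\mathbf x,\mathbf y$ of $\ell_1$-norms at most 1 arises from diagonal $\delta,\tau$ of the kind allowed in (12).

Choose $P_0,Q_0$ so that the objective in (12) is $|x_0y_0|$. Choose the other pairs $P_j,Q_j$ so that the constrained products are
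$$\Big(x_0-\sum_{v\in A}x_{A,v}\Big)y_0,\qquad x_0\Big(y_0-\sum_{v\in A}y_{A,v}\Big),\qquad x_{A,v}\,y_{A',v}\quad(v\in A\cap A'),\tag{18}$$
for all sets $A,A'$ of the family, including $A=A'$. The matrices have entries in $\{0,\pm1\}$, and their number and size are polynomial in the instance.

Suppose a splitting exists. Take a small $c>0$ and put $x_0=y_0=c$. In each $A$, put $x_{A,v}=c$ for one red element and $y_{A,v}=c$ for one blue element. Set the other coordinates to zero. All products in (18) vanish. So $m(0)>0$, and the exponent is 2.

Conversely, suppose all products in (18) have modulus at most $\varepsilon$, while $|x_0y_0|>36\varepsilon$. Then $|\sum_{v\in A}x_{A,v}|\ge|x_0|/2$ for every $A$. So each $A$ contains an element $v$ with $|x_{A,v}|\ge|x_0|/6$; call it red. Likewise, each $A$ contains an element with $|y_{A,v}|\ge|y_0|/6$; call it blue. An element of both colors would give $|x_{A,v}\,y_{A',v}|>\varepsilon$ for some $A,A'$, which is excluded. Coloring the remaining elements arbitrarily gives a splitting.

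Thus, if no splitting exists, then $m(\varepsilon)\le36\varepsilon$, and the exponent is 1. ∎
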